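\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{{\sf E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\ATE}{{\rm ATE}}
\newcommand{\DN}{{\rm ATE}_{\rm DN}}
\newcommand{\DNC}{{\rm ATE}_{\textnormal{DN-Cluster}}}

\begin{document}

\begin{center}
{\LARGE A Telescoping Proof of Second-Order Bias\\[4pt] for Differences-in-Neighbors}\\
\vspace{.4cm}
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Under network interference, the Differences-in-Neighbors (DN) estimator of Peng, Ye and Zheng has bias at most $d^2\epsilon$, where $d$ is the maximum degree and $\epsilon$ bounds the second differences of the outcomes. The original proof differentiates the mean outcome twice in the treatment probabilities and applies Taylor's theorem. We replace this with one telescoping sum, taken at a fixed treatment assignment. The argument needs no calculus, gives the best possible constant, and covers clustered designs without a further lemma. We also give a short proof of the accompanying variance theorem, which lowers the dependence on the degree from $d^4$ to the optimal $d^2$.
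\end{abstract}

\section{Introduction}

An experiment on a network observes each unit while some of its neighbors are treated and others are not. The average treatment effect (ATE), however, compares a world in which everyone is treated with one in which nobody is. A difference in means disregards this mismatch and is biased. Horvitz--Thompson weighting removes the bias, but its variance can be exponential in the degree.

Peng, Ye and Zheng \cite{PYZ} proposed the Differences-in-Neighbors (DN) estimator as a compromise. Their main theorem says that its bias is of second order in the strength of interference. They prove it by extending the outcome function to a polynomial in the treatment probabilities, computing the gradient, matching the resulting linear approximation to DN, computing the Hessian, and bounding a Taylor remainder.

There is a more direct explanation. Suppose we want to move all neighbors of a unit into the same arm. In expectation, DN adds up the effects of moving each neighbor \emph{alone}. The true effect is the sum of the effects of moving them \emph{one after another}. The $t$-th move has $t-1$ predecessors, each of which changes its effect by at most $\epsilon$. The error in each arm is therefore at most $(0+1+\dots+(d-1))\epsilon$.

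\subsection{Contributions}

{\bf 1. Bias by telescoping.} Section~\ref{sec:proof} proves \cite[Theorem~1]{PYZ} in this way, under the same hypothesis and with the sharp constant. Of the original argument, only the basic identity of importance weighting remains. The polynomial extension, gradient, Hessian and Taylor remainder are not needed.

\medskip\noindent
{\bf 2. Variance by centering.} Centering a unit's own weight makes most cross terms vanish. This replaces the covariance calculations of \cite[Appendix~A.1]{PYZ} with two short estimates, and strengthens \cite[Theorem~2]{PYZ} to a bound that is tight up to an absolute constant.

\medskip\noindent
{\bf 3. One argument for units and clusters.} The clustered bias bound \cite[Theorem~3]{PYZ} was proved with a double induction and another Taylor expansion. Here it follows from listing the neighbors cluster by cluster in the same telescoping sum.

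\subsection{Related literature}

{\bf Differences-in-Neighbors.} The estimator, the smoothness condition and the original guarantees are due to \cite{PYZ}, whose proof of the bias theorem is the only earlier one we know. Its view of the estimator through derivatives in the treatment probability is related to the work of Hu, Li and Wager \cite{HLW}.

\medskip\noindent
{\bf Pseudoinverse estimators.} We write DN using weights of the form $1+\sum_j(w_j-1)$. These are the pseudoinverse weights of Swaminathan et al.\ \cite{Swa}, in the form used by Vlassis et al.\ \cite{Vla}, and they are known to be unbiased for additive outcomes (the case $\epsilon=0$). Network versions were developed in \cite{CEY,EKUY}, and \cite{PYZ} already points out their connection to DN. Eichhorn et al.\ \cite{EKUY} bound the bias under misspecification by the $\ell_1$ norm of the omitted monomial coefficients. For an $\epsilon$-smooth function that norm can be exponential in $d$. For a first-order pseudoinverse estimator, under different assumptions, Jiang et al.\ \cite{Jia} obtain a tight variance bound quadratic in the degree.

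\medskip\noindent
{\bf Borrowed techniques.} Comparing successive increments with stand-alone increments is a standard device for submodular functions \cite{NWF}. Inequality \eqref{eq:drop} below is a case of the variance drop lemma of Madiman and Barron \cite{MB}, which we reprove with martingale differences. Park and Wager \cite{PW} also use such differences under interference. Our handling of the centered sum is modeled on the Skorokhod isometry for Bernoulli variables \cite{Pri}. The proofs below do not rely on any cited result.

\section{Problem Formulation}

\subsection{Experimentation under network interference}

We keep the setting of \cite{PYZ}. The units $1,\dots,N$ are the nodes of an undirected graph without loops. Unit $i$ has neighbor set $\mN_i$ and degree $d_i$, and $d=\max_i d_i$. Under an assignment $z\in\{0,1\}^N$ its outcome is $Y_i=f_i(z)$.

\begin{assumption}[Neighborhood interference]
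For each $i$ there are functions $f_i^0,f_i^1:\{0,1\}^{\mN_i}\to\mathbb{R}$ such that $f_i(z)=f_i^{z_i}(z_{\mN_i})$.
\end{assumption}

This assumption is in force throughout. With $\vec a$ denoting the vector whose entries all equal $a$, the estimand is
\[
\ATE=\frac1N\sum_{i=1}^N\bigl(f_i^1(\vec 1)-f_i^0(\vec 0)\bigr).
\]

\subsection{Outcome model}

Let $h$ be a real function of binary variables. For coordinates $j\ne k$, put
\[
\Delta_{jk}h(x)=h_{11}-h_{10}-h_{01}+h_{00},
\]
where $h_{bc}$ is the value of $h$ after $(x_j,x_k)$ is overwritten by $(b,c)$. Call $h$ \emph{$\epsilon$-smooth} if $|\Delta_{jk}h(x)|\le\epsilon$ for all $x$ and all $j\neq k$. The following model, in which $\delta$ measures the strength of interference, is a source of smooth functions.

\begin{assumption}[Smooth interference]\label{ass:smooth}
For every $i$ and $a$ we have $f_i^a(x)=g_i^a(\delta x)$, where the mixed second partial derivatives of $g_i^a$ are at most $L$ in absolute value on $[0,\delta]^{\mN_i}$.
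\end{assumption}

\section{The Differences-in-Neighbors Estimator}

Let $z_1,\dots,z_N$ be independent ${\rm Bernoulli}(p)$ variables with $0<p<1$. The estimator, as written in \cite[Eq.~(5)]{PYZ}, is
\begin{equation}\label{eq:dn}
\DN=\frac1N\sum_{i=1}^N\Bigl(\eta_i+\xi_i\sum_{j\in\mN_i}\eta_j\Bigr)Y_i,
\end{equation}
where
\[
\eta_i=\frac{z_i}{p}-\frac{1-z_i}{1-p},\qquad
\xi_i=\frac{z_i(1-p)}{p}+\frac{(1-z_i)p}{1-p}.
\]

\paragraph{Separating the arms.} Let $w_j^1=z_j/p$ and $w_j^0=(1-z_j)/(1-p)$ be the usual importance weights, so that $\eta_i=w_i^1-w_i^0$ and $\xi_i=(1-p)w_i^1+pw_i^0$. Checking the two values of $z_j$ gives $(1-p)\eta_j=w_j^1-1$ and $-p\eta_j=w_j^0-1$. Since $w_i^aY_i=w_i^af_i^a(z_{\mN_i})$, definition \eqref{eq:dn} becomes
\begin{equation}\label{eq:arms}
\DN=\frac1N\sum_{i=1}^N\bigl(w_i^1X_i^1-w_i^0X_i^0\bigr),
\qquad
X_i^a=\Bigl(1+\sum_{j\in\mN_i}(w_j^a-1)\Bigr)f_i^a(z_{\mN_i}).
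\end{equation}

\subsection{Summary of Guarantees}

Write $q=1/(p(1-p))$ and $Y_{\max}=\max_{i,z}|f_i(z)|$. Table~\ref{tab:summary} compares our bounds with the original ones. Appendix~\ref{app:tight} shows that ours are tight.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc}
 & Bias & Variance, in units of $Y_{\max}^2/N$\\
\hline
Peng, Ye and Zheng \cite{PYZ} & $d^2\epsilon$ & $O(d^4+d^3q+dq^2)$\\
This paper & $(p^2+(1-p)^2)\binom d2\epsilon$ & $40(d^2q+dq^2)$
\end{tabular}
\caption{Upper bounds for DN under unit-level randomization.}
\label{tab:summary}
\end{table}

\subsection{Bias}

\begin{theorem}\label{thm:bias}
If all the functions $f_i^a$ are $\epsilon$-smooth, then
\[
\bigl|\ATE-\E[\DN]\bigr|\le\bigl(p^2+(1-p)^2\bigr)\frac{\epsilon}{N}\sum_{i=1}^N\binom{d_i}{2}\le \frac{d^2\epsilon}{2}.
\]
\end{theorem}

\begin{corollary}\label{cor:bias}
Under Assumption~\ref{ass:smooth}, $|\ATE-\E[\DN]|\le d^2\delta^2L/2$.
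\end{corollary}

\begin{proof}
By two applications of the mean value theorem, $\Delta_{jk}f_i^a(x)$ is $\delta^2$ times a value of a mixed partial derivative of $g_i^a$. So Theorem~\ref{thm:bias} applies with $\epsilon=L\delta^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}\label{sec:proof}

Fix a unit $i$ and an arm $a$, and write $h=f_i^a$ and $x=z_{\mN_i}$. For $y\in\{0,1\}^{\mN_i}$, let $y^{j}$ be $y$ with coordinate $j$ set to $a$, and let $D_jh(y)=h(y^j)-h(y)$ be the effect of this move.

\paragraph{Each neighbor alone.} The weight $w_i^a$ has mean one and is independent of $X_i^a$. Also $\E[w_j^ah(x)]=\E[h(x)\mid x_j=a]=\E[h(x^j)]$. Hence
\begin{equation}\label{eq:alone}
\E[w_i^aX_i^a]=\E\Bigl[h(x)+\sum_{j\in\mN_i}D_jh(x)\Bigr].
\end{equation}

\paragraph{One neighbor after another.} Now fix $x$, and let $j_1,\dots,j_m$ be the coordinates at which it differs from $a$. For all other $j$ we have $D_jh(x)=0$. Set these $m$ coordinates to $a$ in turn, passing through points $x=y_0,y_1,\dots,y_m=\vec a$. The sum $\sum_t D_{j_t}h(y_{t-1})$ telescopes to $h(\vec a)-h(x)$, so
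\begin{equation}\label{eq:telescope}
h(\vec a)-\Bigl(h(x)+\sum_{j\in\mN_i}D_jh(x)\Bigr)=\sum_{t=1}^m\bigl(D_{j_t}h(y_{t-1})-D_{j_t}h(x)\bigr).
\end{equation}
If two distinct coordinates $j,k$ of a point $y$ both differ from $a$, then by definition
\begin{equation}\label{eq:step}
D_jh(y^k)-D_jh(y)=\Delta_{jk}h(y).
\end{equation}
The point $y_{t-1}$ is reached from $x$ in $t-1$ moves, none at $j_t$. So the $t$-th term on the right of \eqref{eq:telescope} is at most $(t-1)\epsilon$ in absolute value, and the whole sum is at most $\binom m2\epsilon$ in absolute value. Taking expectations and using \eqref{eq:alone},
\[
\bigl|f_i^a(\vec a)-\E[w_i^aX_i^a]\bigr|\le\epsilon\,\E\binom m2=\epsilon\binom{d_i}{2}\Pr(z_1\ne a)^2,
\]
because $\binom m2$ counts the pairs of neighbors that both lie outside arm $a$. Adding the two arms and averaging over $i$ in \eqref{eq:arms} proves the theorem. \qed

\subsection{Variance analysis}

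The next bound needs no smoothness. Since $d^2\le d^3$, it implies \cite[Theorem~2]{PYZ} for every $p$.

\begin{theorem}\label{thm:var}
For $d\ge1$,
\[
\Var(\DN)\le\frac{40\,Y_{\max}^2}{N}\left(\frac{d^2}{p(1-p)}+\frac{d}{p^2(1-p)^2}\right).
\]
\end{theorem}

\begin{proof}
By scaling, assume $Y_{\max}=1$. Fix an arm, drop the superscript $a$, and put $u_j=w_j-1$. The $u_j$ are independent with mean zero, and $\E|u_j|\le2$, $\E u_j^2\le q-1$, $0\le w_j\le q$. Since $|X_i|\le|1+\sum_{k\in\mN_i}u_k|$, for all $j\ne i$ we have
\begin{equation}\label{eq:moments}
\E X_i^2\le dq,\qquad \E[X_i^2\mid z_i,z_j]\le q^2+dq .
\end{equation}
Split the total for this arm as $\sum_i w_iX_i=\sum_iX_i+\sum_iu_iX_i$.

For the first sum, use the martingale differences $M_kX=\E[X\mid z_1,\dots,z_k]-\E[X\mid z_1,\dots,z_{k-1}]$, which satisfy $\Var(X)=\sum_k\E(M_kX)^2$. We have $M_kX_i=0$ unless $k\in\mN_i$, and each $k$ lies in at most $d$ neighborhoods. By Cauchy--Schwarz,
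\begin{equation}\label{eq:drop}
\Var\Bigl(\sum_iX_i\Bigr)=\sum_k\E\Bigl(\sum_{i:\,k\in\mN_i}M_kX_i\Bigr)^2\le d\sum_i\Var(X_i)\le Nd^2q .
\end{equation}

For the second sum, expand its second moment into the terms $\E[u_iu_jX_iX_j]$. If $i$ and $j$ are distinct and not adjacent, then $u_i$ is independent of the other three factors and the term vanishes. A diagonal term equals $\E u_i^2\,\E X_i^2\le dq^2$. For adjacent $i$ and $j$, condition on $(z_i,z_j)$. Cauchy--Schwarz and \eqref{eq:moments} bound the term by $\E|u_iu_j|\,(q^2+dq)\le4(q^2+dq)$. Thus
\[
\Var\Bigl(\sum_iu_iX_i\Bigr)\le N(5dq^2+4d^2q).
\]

Finally, apply $\Var(A\pm B)\le2\Var(A)+2\Var(B)$ twice. The total for each arm has variance at most $10N(d^2q+dq^2)$, and the difference of the two totals has variance at most $40N(d^2q+dq^2)$. Divide by $N^2$.
\end{proof}

Both proofs apply to \eqref{eq:dn} on a directed graph, with $\mN_i$ the set of in-neighbors. The bias proof is unchanged. For the variance, let $d$ bound both in-degrees and out-degrees. Each unit is then adjacent to at most $2d$ others, which affects only the constant.

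\section{Clustering with DN}

Partition the units into clusters, and give all units of a cluster $C$ a common treatment $z_C\sim{\rm Bernoulli}(p)$, independently across clusters. As in \cite[Appendix~A.2]{PYZ}, let $\mN_i^C$ consist of the clusters, other than that of $i$, which meet $\mN_i$. With $\eta_C=z_C/p-(1-z_C)/(1-p)$, the estimator is
\[
\DNC=\frac1N\sum_{i=1}^N\Bigl(\eta_i+\xi_i\sum_{C\in\mN_i^C}\eta_C\Bigr)Y_i .
\]
Let $d_i^C$ count the neighbors of $i$ inside its own cluster. Taking $\epsilon=L\delta^2$ below gives \cite[Theorem~3]{PYZ}. We do not treat the variance under clustering.

\begin{theorem}\label{thm:cluster}
If all the functions $f_i^a$ are $\epsilon$-smooth, then
\[
\bigl|\ATE-\E[\DNC]\bigr|\le\frac{\epsilon}{N}\sum_{i=1}^N(d_i-d_i^C)^2 .
\]
\end{theorem}

\begin{proof}
Separate the arms as in \eqref{eq:arms}, and fix $i$ and $a$. The weight $w_i^a$ vanishes unless the whole cluster of $i$ is in arm $a$. So let $h$ be $f_i^a$ with the neighbors in that cluster fixed at $a$, and let $x$ be the assignment of the other $d_i-d_i^C$ neighbors. The clusters are independent, so, as in \eqref{eq:alone}, the term for $(i,a)$ has mean
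\[
\E\Bigl[h(x)+\sum_{C\in\mN_i^C}\bigl(h(x^C)-h(x)\bigr)\Bigr],
\]
where $x^C$ is $x$ with its coordinates in $C$ set to $a$.

List the coordinates $j_1,\dots,j_m$ at which $x$ differs from $a$, cluster by cluster. Telescope $h(\vec a)-h(x)$ along the whole list, and each $h(x^C)-h(x)$ along the part of the list in $C$. Both expansions contain exactly one term $D_{j_t}h$ for each $t$. The two points at which it is evaluated differ only by the moves made in earlier clusters, of which there are at most $t-1$. By \eqref{eq:step}, the two expansions differ by at most $\binom m2\epsilon\le(d_i-d_i^C)^2\epsilon/2$. Take expectations, add the two arms, and average over $i$.
\end{proof}

\appendix
\section{Proofs of Tightness}\label{app:tight}

The proofs above do not depend on these examples.

\subsection{Tightness of Theorem~\ref{thm:bias}}

On any graph, take $f_i^1(x)=\epsilon\sum_{j<k}x_jx_k$ and $f_i^0=-f_i^1$. Every second difference equals $\epsilon$ in arm $1$ and $-\epsilon$ in arm $0$. By \eqref{eq:step}, the error \eqref{eq:telescope} is exactly $\binom m2\epsilon$ in arm $1$ and $-\binom m2\epsilon$ in arm $0$. The arms enter with opposite signs, so the first inequality of Theorem~\ref{thm:bias} is an equality for every $p$.

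\subsection{Tightness of Theorem~\ref{thm:var}}

On any $d$-regular graph, let all outcomes equal $1$. Since $\xi_i=1+(1-2p)\eta_i$,
\[
N\cdot\DN=(d+1)\sum_i\eta_i+2(1-2p)\sum_{\text{edges }\{i,j\}}\eta_i\eta_j .
\]
The summands are uncorrelated, $\E\eta_i^2=q$, and $(1-2p)^2q=q-4\ge0$. Therefore
\[
\Var(\DN)=\frac qN\bigl((d+1)^2+2d(q-4)\bigr)
\ge\frac qN\Bigl(\frac{d^2}{2}+2d+\frac{d(q-4)}{2}\Bigr)=\frac{d^2q+dq^2}{2N}.
\]
This matches Theorem~\ref{thm:var} up to an absolute constant, for all $d\ge1$ and all $p$.

\end{document}
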